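# Two Demand Curves Suffice: A Short Proof of the Regret Lower Bounds for Pricing in a Growing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu & Zheng (2020) studied dynamic pricing when the mean demand grows like $t^\gamma$ and the noise like $t^\alpha$. Their main theorem bounds the regret from below for all $\alpha,\gamma\ge0$, and shows that an unknown horizon can raise its order. We give a short, elementary proof of the whole theorem. Comparing two demand curves yields one inequality between regret and information. A single integral then gives both the fixed-time and the any-time bound for fast-growing noise. The proof needs no prior distribution, no van Trees inequality and no tuned decomposition of the horizon. As a complement, we show that for $\alpha<\gamma+\frac12$ both bounds are attained without logarithmic factors.

## 1. Introduction

A seller who does not know the demand curve must experiment with prices, and experiments cost revenue. In a growing market, both the cost and the value of an experiment depend on its date. Suppose that the mean demand grows like $t^\gamma$ and the noise like $t^\alpha$. Missing the optimal price by $x$ in period $t$ then costs about $t^\gamma x^2$, and yields about $t^{2\gamma-2\alpha}x^2$ units of information on the slope of the curve. When $\alpha>\gamma/2$, information becomes more expensive with time, so it matters whether the seller knows at the outset how much will be needed.

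Theorem 1 of Zhu & Zheng (2020) makes this precise. It contains four lower bounds for a seller who knows the horizon $T$ (*fixed-time*), according to the size of $\alpha$, and one for a seller who does not (*any-time*). This paper derives all five from the same inequality.

### 1.1. Related Work

The closest work is Zhu & Zheng (2020), to whom the model, the theorem and its exponents are due. Following Keskin & Zeevi (2014), they use the van Trees inequality. They treat large noise with two decompositions of the horizon, one for known $T$ and one for unknown $T$. We know of no other proof of their theorem.

Our starting point comes from stationary pricing. Kleinberg & Leighton (2003) obtain a $\sqrt T$ lower bound by showing that both acquiring information and lacking it cause regret. Broder & Rusmevichientong (2012) give a two-point argument with demand curves that cross at an optimal, and therefore uninformative, price; see also Wang et al. (2014). We use this construction. Feng et al. (2024) prove related lower bounds for discounted revenue.

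The remaining tools are classical. Bounding a quadratic risk through the affinity of two measures goes back to Le Cam (1973) and Ibragimov & Has'minskii (1981). Our use of Jensen's inequality is the step behind the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). Lemma 2 below is a sum–integral comparison of the kind used for adaptive learning rates (Auer et al., 2002). Our policy follows the episodic two-price design of Besbes & Zeevi (2015), and its fixed-time exploration length is that of Zhu & Zheng (2020). No result from these works is assumed in the proofs.

### 1.2. Our Contribution

**One Inequality:** We choose the distance between the two demand curves from the information that the given policy collects. The resulting inequality holds for all growth rates and both kinds of policy, and it is the only probabilistic step in the lower bounds.

**One Integral:** We show that the fixed-time and any-time bounds for $\gamma/2<\alpha<\gamma+\frac12$ are two instances of the same estimate. It replaces both decompositions of the horizon.

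**Exact Orders:** A separate variance computation shows that the lower bounds for $\alpha<\gamma+\frac12$ are tight up to constants. The upper bounds of Zhu & Zheng (2020) carry an extra factor $\log T$.

### 1.3. Structures and Notation

Section 2 recalls the model and Section 3 states the results. Section 4 compares the two proofs, and Section 5 concludes. The complete proof of the main theorem is Part A of the supplementary material below. Part B, which is independent of it, proves the upper bounds.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on the problem data $\alpha,\gamma,\sigma,\Theta,l,u$ introduced next.

## 2. Dynamic Pricing Problem

**Model Description** In period $t=1,2,\dots$ the seller posts a price $p_t\in[l,u]\subset(0,\infty)$ and observes the demand
$$d_t=t^\gamma(a-bp_t)+\epsilon_t. \tag{1}$$
The unknown parameter $\theta=(a,b)$ lies in a nondegenerate rectangle $\Theta=[a_{\min},a_{\max}]\times[b_{\min},b_{\max}]\subset(0,\infty)^2$. The optimal price $\phi(\theta)=a/(2b)$ belongs to $(l,u)$ for all $\theta\in\Theta$. The $\epsilon_t$ are independent, centered and $\sigma t^\alpha$-sub-Gaussian, with $\sigma>0$.

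A lower bound for this model asserts that some admissible noise law forces the stated regret. It cannot hold for every law, because without noise two prices reveal $\theta$. All our lower bounds use the single law $\epsilon_t\sim N(0,\sigma^2t^{2\alpha})$. The upper bounds hold for every admissible law.

**Pricing Policies** A policy $\pi$ chooses $p_t$ as a measurable function of past prices and demands. A *fixed-time* policy may also use the horizon $T$, whereas an *any-time* policy may not.

**Regret** The expected revenue lost in the first $T$ periods, and its worst case, are
$$R^\pi_\theta(T)=b\sum_{t=1}^Tt^\gamma\,\mathbb E^\pi_\theta\big(p_t-\phi(\theta)\big)^2,\qquad R(T)=\sup_{\theta\in\Theta}R^\pi_\theta(T). \tag{2}$$

## 3. Main Results

Let $\theta_0=(a_0,b_0)$ be the center of $\Theta$, and put
$$q=\phi(\theta_0),\qquad \kappa=2\alpha-\gamma.$$
Fix a policy, and write $\mathbb E_0$ for expectation under $\theta_0$. Let $r_t=R^\pi_{\theta_0}(t)$ be its regret under $\theta_0$ in the first $t$ periods, with $r_0=0$. Define its *information* by
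$$I_T=b_0\sum_{t=1}^Tt^{2\gamma-2\alpha}\,\mathbb E_0(p_t-q)^2=\sum_{t=1}^Tt^{-\kappa}(r_t-r_{t-1}). \tag{3}$$

The first lemma says that small regret requires much information.

**Lemma 1.** *Under Gaussian noise there is $c>0$, depending only on $\gamma,\sigma,\Theta$, such that for every policy and every $T\ge1$,*
$$R(T)\,\max\{1,I_T\}\ge c\,T^{\gamma+1}.$$

The second says that much information requires large regret. It holds for any nondecreasing sequence $(r_t)$ with $r_0=0$.

**Lemma 2.** *Let $0<\kappa<\lambda$, $K>0$ and $0\le n<T$. If $r_t\le Kt^\lambda$ for $n<t\le T$, then*
$$I_T\le I_n+\frac{\lambda}{\lambda-\kappa}\,K^{\kappa/\lambda}\,r_T^{\,1-\kappa/\lambda}.$$

### 3.1. Lower Bound

**Theorem 1** (Zhu & Zheng, 2020, Theorem 1)**.** *Let $\alpha,\gamma\ge0$. There is $C>0$, depending only on the problem data, with the following properties.*

- ***(Fixed-time)*** *If $\alpha<\gamma+\frac12$, every policy satisfies $R(T)\ge CT^\beta$ for all $T\ge1$, where*
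$$\beta=\min\left\{\alpha+\frac12,\ \frac{(\gamma+1)^2}{3\gamma-2\alpha+2}\right\}.$$
*If $\alpha\ge\gamma+\frac12$, every policy satisfies, for all $T\ge2$,*
$$R(T)\ge\begin{cases}C\,T^{\gamma+1}/\log T,&\alpha=\gamma+\frac12,\\ C\,T^{\gamma+1},&\alpha>\gamma+\frac12.\end{cases}$$

- ***(Any-time)*** *If $\alpha<\gamma+\frac12$, every any-time policy satisfies*
$$\limsup_{T\to\infty}\ R(T)/T^{\alpha+\frac12}\ge C.$$

The minimum defining $\beta$ is its first term for $\alpha\le\gamma/2$ and its second term otherwise, because
$$\big(\alpha+\tfrac12\big)(3\gamma-2\alpha+2)-(\gamma+1)^2=(2\alpha-\gamma)\big(\gamma+\tfrac12-\alpha\big).$$

The lemmas explain why knowing the horizon helps when $\kappa>0$. A fixed-time policy is restricted only by the trivial bound $r_t\lesssim t^{\gamma+1}$, so it can buy its information early, while it is cheap. An any-time policy with regret $O(t^{\alpha+1/2})$ must respect that smaller budget in every period, so it has to buy later. The two bounds correspond to $\lambda=\gamma+1$ and $\lambda=\alpha+\frac12$ in Lemma 2.

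### 3.2. Upper Bound: Any-time and Fixed-time Pricing Policies

The same two values of $\lambda$ give optimal policies. Since $\phi(\Theta)$ is a compact subset of $(l,u)$, we can fix $\delta>0$ with $\phi(\theta)\pm\delta\in[l,u]$ for all $\theta\in\Theta$.

> **Algorithm 1** Two-Price Policy
>
> **Input:** $\lambda\in\{\alpha+\frac12,\ \gamma+1\}$ and $N\in\{2,4,8,\dots\}\cup\{\infty\}$.
>
> Set $p_1=x_2=q$. For $n=2,4,8,\dots$ with $n<N$:
>
> 1. Let $\delta_n=\delta\,n^{(\lambda-\gamma-1)/2}$. Post $p_t=x_n+(-1)^t\delta_n$ for $n\le t<2n$.
> 2. Compute
> $$\hat b=-\frac1{n\delta_n}\sum_{t=n}^{2n-1}(-1)^t\,t^{-\gamma}d_t,\qquad \hat a=\hat b\,x_n+\frac1n\sum_{t=n}^{2n-1}t^{-\gamma}d_t.$$
> 3. Let $\vartheta$ be the Euclidean projection of $(\hat a,\hat b)$ onto $\Theta$, and set $x_{2n}=\phi(\vartheta)$.
>
> Post $p_t=x_N$ for all $t\ge N$.

**Theorem 2.** *Let $0\le\alpha<\gamma+\frac12$.*

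- ***(Any-time)*** *With $\lambda=\alpha+\frac12$ and $N=\infty$, Algorithm 1 satisfies $R(T)\lesssim T^{\alpha+\frac12}$ for all $T\ge1$.*
- ***(Fixed-time)*** *Let $\eta=\frac{\gamma+1}{3\gamma-2\alpha+2}$. With $\lambda=\gamma+1$ and $N$ the power of two in $(T^\eta,2T^\eta]$, it satisfies $R(T)\lesssim T^{\frac{(\gamma+1)^2}{3\gamma-2\alpha+2}}$.*

A seller who knows $T$ may use either setting. The minimax fixed-time regret is therefore of order exactly $T^\beta$.

## 4. Comparison with the Original Proof

Zhu & Zheng (2020, Section 3.1) describe three ingredients of their proof. Each is replaced by something more elementary.

| Step | Zhu & Zheng (2020) | This paper |
|---|---|---|
| Regret versus information | van Trees inequality, which needs a smooth prior | Two parameters, Jensen and Cauchy–Schwarz |
| Large noise, known $T$ | Cut the horizon at a tuned time $T_0$ | Lemma 2 with $\lambda=\gamma+1$ |
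| Large noise, unknown $T$ | Cut the horizon at powers of two | Lemma 2 with $\lambda=\alpha+\frac12$ |

Two choices account for the savings. First, the usual stationary two-point argument sets the distance between the parameters to order $T^{-1/4}$ in advance. A direct transfer would need a new tuning in each regime, whereas the distance $\max\{1,I_T\}^{-1/2}$ serves them all. Second, we estimate the sum (3) by integrating over accumulated regret instead of time, so no cutting point has to be found.

## 5. Conclusion and Future Work

All cases of the lower bound of Zhu and Zheng follow from one two-point comparison and one integral. For $\alpha<\gamma+\frac12$ the resulting orders are exact. We have not addressed the extension with an intercept term or the multi-armed bandit model in their paper. It would be interesting to know whether the same method gives sharp bounds when the growth rates are unknown.

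# Supplementary Material

## A. Proof of the Lower Bound

### A.1. Proof of Lemma 1

Rotate the demand curve about the price $q$ by setting $\theta_h=(a_0+hq,\ b_0+h)$. Fix $h_0\in(0,\sigma\sqrt{b_0}\,]$ such that $\theta_h\in\Theta$ for $0\le h\le h_0$, and take
$$h=h_0\big/\sqrt{\max\{1,I_T\}}.$$
This is not circular, since $I_T$ is computed under $\theta_0$ alone. As $a_0=2b_0q$, the two optimal prices differ by
$$\Delta=q-\phi(\theta_h)=\frac{hq}{2(b_0+h)}\ge\frac{hq}{2b_{\max}}.$$

Passing from $\theta_0$ to $\theta_h$ lowers the conditional mean of $d_t$ by $m_t=h\,t^{\gamma-\alpha}(p_t-q)/\sigma$ standard deviations. The prices are the same functions of past demands under both parameters. So the likelihood ratio of $(d_1,\dots,d_T)$, under $\theta_h$ relative to $\theta_0$, is
$$L=\exp\Big(-\sum_{t=1}^T\big(m_tZ_t+\tfrac12m_t^2\big)\Big),\qquad Z_t=\frac{d_t-t^\gamma(a_0-b_0p_t)}{\sigma t^\alpha}.$$
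Under $\theta_0$, $Z_t$ is standard normal and independent of the bounded variable $m_t$. Hence $\mathbb E_0\log L=-h^2I_T/(2b_0\sigma^2)\ge-\frac12$, and Jensen's inequality gives $\mathbb E_0\sqrt L\ge e^{-1/4}>\frac12$.

For $t\le T$, multiply $\Delta\le|p_t-q|+|p_t-\phi(\theta_h)|$ by $\sqrt L$, take $\mathbb E_0$, and apply Cauchy–Schwarz to each term. Writing $\mathbb E_h[\,\cdot\,]=\mathbb E_0[L\,\cdot\,]$ for expectation under $\theta_h$ and using $\mathbb E_0L=1$, we get
$$\frac\Delta2\le\sqrt{\mathbb E_0(p_t-q)^2}+\sqrt{\mathbb E_h\big(p_t-\phi(\theta_h)\big)^2}.$$
The two expectations on the right therefore sum to at least $\Delta^2/8$. By (2) and $\sum_{t\le T}t^\gamma\ge T^{\gamma+1}/(\gamma+1)$,
$$R(T)\ge\frac{R^\pi_{\theta_0}(T)+R^\pi_{\theta_h}(T)}2\ge\frac{b_{\min}\Delta^2\,T^{\gamma+1}}{16(\gamma+1)}\ge\frac{b_{\min}\,q^2h_0^2}{64(\gamma+1)\,b_{\max}^2}\cdot\frac{T^{\gamma+1}}{\max\{1,I_T\}}.\qquad\square$$

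### A.2. Proof of Lemma 2

If $n<t\le T$ and $r_{t-1}<x\le r_t$, then $x\le Kt^\lambda$, so $t^{-\kappa}\le(K/x)^{\kappa/\lambda}$. Therefore
$$I_T-I_n=\sum_{t=n+1}^T\int_{r_{t-1}}^{r_t}t^{-\kappa}\,dx\le\int_0^{r_T}\Big(\frac Kx\Big)^{\kappa/\lambda}dx=\frac{\lambda}{\lambda-\kappa}\,K^{\kappa/\lambda}\,r_T^{\,1-\kappa/\lambda}.\qquad\square$$

### A.3. Proof of Theorem 1

**Fixed-time bounds.** If $I_T\le1$, Lemma 1 gives $R(T)\ge cT^{\gamma+1}$, which implies each stated bound. We may thus assume that
$$cT^{\gamma+1}\le R(T)\,I_T. \tag{4}$$
Put $K_0=b_0(u-l)^2$. Then $r_t-r_{t-1}\le K_0t^\gamma$, so $r_t\le K_0t^{\gamma+1}$. Also $r_T\le R(T)$.

1. Let $\alpha\le\gamma/2$, so that $\kappa\le0$. By (3), $I_T\le T^{-\kappa}R(T)$. Then (4) gives $R(T)^2\ge cT^{\gamma+1+\kappa}=cT^{2\alpha+1}$.

2. Let $\gamma/2<\alpha<\gamma+\frac12$, so that $0<\kappa<\gamma+1$. Lemma 2 with $n=0$, $K=K_0$ and $\lambda=\gamma+1$ gives $I_T\lesssim R(T)^{1-\kappa/(\gamma+1)}$. Then (4) gives
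$$T^{\gamma+1}\lesssim R(T)^{2-\frac{\kappa}{\gamma+1}}=R(T)^{\frac{3\gamma-2\alpha+2}{\gamma+1}},$$
that is, $T^\beta\lesssim R(T)$.

3. Let $\alpha\ge\gamma+\frac12$ and $T\ge2$. By (3), $I_T\le K_0\sum_{t\le T}t^{2\gamma-2\alpha}$. So $I_T\lesssim\log T$ if $\alpha=\gamma+\frac12$, and $I_T\lesssim1$ if $\alpha>\gamma+\frac12$. Both claims follow from (4).

**Any-time bound.** For $\alpha\le\gamma/2$ this follows from the fixed-time bound. Otherwise put $\lambda=\alpha+\frac12$, so that $0<\kappa<\lambda$ and $2\lambda-\kappa=\gamma+1$.

We may assume that $\limsup_TR(T)/T^\lambda$ is finite. Let $K$ be any larger number, and choose $n$ such that $r_t\le R(t)\le Kt^\lambda$ for all $t>n$. For $T>n$, Lemmas 1 and 2 give
$$c\,T^{2\lambda-\kappa}\le KT^\lambda\Big(1+I_n+\frac{\lambda}{\lambda-\kappa}\,K\,T^{\lambda-\kappa}\Big).$$
Because the policy is any-time, $I_n$ does not depend on $T$. Dividing by $T^{2\lambda-\kappa}$ and letting $T\to\infty$ yields $K^2\ge c(1-\kappa/\lambda)$. Hence
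$$\limsup_{T\to\infty}\frac{R(T)}{T^{\alpha+1/2}}\ge\sqrt{c\,(1-\kappa/\lambda)}>0,$$
and this constant does not depend on the policy. $\square$

## B. Proof of the Upper Bound

We prove Theorem 2. All prices are feasible, since $x_n\in\phi(\Theta)$ and $\delta_n\le\delta$.

Fix $\theta\in\Theta$ and an episode $n\le t<2n$ with $n<N$. Its length is even, so the signs $(-1)^t$ sum to zero. Substituting (1) into the estimators gives
$$\hat b-b=-\frac1{n\delta_n}\sum_{t=n}^{2n-1}(-1)^t\,t^{-\gamma}\epsilon_t,\qquad \hat a-a=(\hat b-b)\,x_n+\frac1n\sum_{t=n}^{2n-1}t^{-\gamma}\epsilon_t.$$
The $\epsilon_t$ are independent and centered with $\mathbb E\epsilon_t^2\le\sigma^2t^{2\alpha}$, and $0<x_n\le u$. So both errors have second moment
$$\lesssim n^{2\alpha-2\gamma-1}\delta_n^{-2}\lesssim n^{\kappa-\lambda}.$$
Projection onto the convex set $\Theta$ does not increase the distance to $\theta$, and $\phi$ is Lipschitz on $\Theta$. The same bound therefore holds for $\mathbb E(x_{2n}-\phi(\theta))^2$. Together with the trivial bound for $x_2$, this shows that
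$$\mathbb E\big(x_n-\phi(\theta)\big)^2\lesssim n^{\kappa-\lambda}\qquad\text{for } n=2,4,8,\dots \text{ with } n\le N. \tag{5}$$

By (2) and (5), the regret of the episode starting at $n$ is
$$\lesssim n^{\gamma+1}\big(\delta_n^2+n^{\kappa-\lambda}\big)\lesssim n^\lambda+n^{2\alpha+1-\lambda}\lesssim n^\lambda,$$
where the last step uses $\lambda\ge\alpha+\frac12$. Period 1 contributes at most a constant.

If $N=\infty$, summing over the powers of two $n\le T$ gives $R(T)\lesssim T^\lambda$. This proves the any-time claim.

If $N$ is finite, we sum over $n<N$ and apply (5) to the periods $t\ge N$, which gives
$$R(T)\lesssim N^\lambda+T^{\gamma+1}N^{\kappa-\lambda}.$$
For $\lambda=\gamma+1$ we have $2\lambda-\kappa=3\gamma-2\alpha+2$, so $N>T^\eta$ implies $T^{\gamma+1}\le N^{2\lambda-\kappa}$. Hence $R(T)\lesssim N^{\gamma+1}\lesssim T^{\eta(\gamma+1)}$, which is the fixed-time claim. $\square$
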